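# Kernels on Many Sample Sets: Minimax Estimation of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine on distributions is trained on a Gram matrix that must itself be estimated, from $T$ sample sets of $m$ points each. Current methods estimate each entry from the two sets it concerns. For densities of smoothness $s\le d/4$ in $d$ dimensions, such methods cannot have worst-case error below order $m^{-4s/(4s+d)}$. Here we show that the whole matrix is easier to estimate than its individual entries, and we find its minimax rates up to logarithmic factors. For linear, polynomial and other inner-product kernels the rate is $m^{-1/2}+(Tm^2)^{-2s/(4s+d)}$, with no assumption relating the densities to one another. For Rényi, Kullback–Leibler, Hellinger and $L_2$ kernels, arbitrary collections allow no gain. Collections with a sufficiently fast-decaying spectrum do, and we determine how much. In both settings the parametric rate is reached in every dimension once $T$ is a large enough power of $m$, and we identify that power. The estimators take polynomial time and need no knowledge of the spectrum.

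## 1 Introduction

Learning on distributions treats a group of points, such as the patches of an image, as one example. Sutherland, Xiong, Póczos and Schneider [1] gave a general recipe for it: estimate a divergence between every two groups, turn the estimates into kernel values, and project the resulting matrix onto the positive semi-definite (PSD) cone.

The later theory of divergence estimation is discouraging for this recipe. With $\kappa=2s/(4s+d)$, the two-sample minimax error is of order $m^{-2\kappa}$ when $s\le d/4$ [2, 3]. The size required of *every* group then grows exponentially with $d$.

A learner, however, holds $T$ groups rather than two. We ask how much the other $T-2$ groups reveal about a typical entry. The answer depends on the kernel. We call inner-product kernels *flat* and the usual divergence kernels *curved*, and we write $\tau_r$ for the mean squared distance of the densities from their best $r$-dimensional subspace. Up to logarithmic factors, we prove the following rates for the mean absolute error of the entries.

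| Kernel | Densities | Minimax rate | Sets needed for $m^{-1/2}$ (when $s<d/4$) |
|---|---|---|---|
| flat | arbitrary | $m^{-1/2}+(Tm^2)^{-\kappa}$ | $m^{d/(4s)-1}$ |
| curved | arbitrary | $m^{-2\kappa}$ | no number suffices |
| curved | $\tau_r\le Ar^{-2a}$, $a\ge1$ | $m^{-1/2}+\min\{m^{-2\kappa},(Tm^2)^{-a\kappa/(a+\kappa)}\}$ | $m^{d/(4s)+1/(2a)-1}$ |

Entry-by-entry estimators remain at $m^{-2\kappa}$ in all three rows. In the first and third rows, accuracy $\delta$ needs only about $\delta^{-2}$ points per set in any dimension, provided there are enough sets.

## 2 Related Work

**Nonparametric divergence estimation.** Birgé and Massart [2] found the threshold $s=d/4$ for integral functionals of one density. Krishnamurthy et al. [3] treated Rényi and related divergences, and Berrett and Samworth [4] gave efficient nearest-neighbor estimators under stronger smoothness. These results concern one or two densities, whereas our upper bounds go below the two-sample lower bound. Our rule for discarding high-frequency terms in Section 4.3 adapts ideas of Kerkyacharian and Picard [5] and Robins et al. [6].

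**Families of densities.** Kneip and Utikal [7] apply principal component analysis to a family of sampled densities. Qiu et al. [8] use a fitted family to improve density estimates from small samples. Aliakbarpour and Silwal [9] test properties of many distributions from few samples of each. Analyses of distribution regression such as [10, 11] first estimate each distribution, or its embedding, separately. To our knowledge, no minimax rate was known for jointly estimating a matrix of divergences.

**Spectral methods.** Eigenvalue thresholding is a standard matrix denoiser [12, 13], and the inequality behind Theorem 1 is of the kind used in [12]. Our lower bound combines the bump construction of [2] with a second-moment calculation of the kind used for spiked matrices [14]. For Gaussian mixtures, Even et al. [15] obtain a threshold involving the squared number of clusters as a barrier for low-degree algorithms. The squared rank in our rates is a barrier for all estimators.

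**Previous work.** In [1], the PSD projection is a repair made after estimation. We show that a shifted projection, applied at each scale, achieves the optimal rate for flat kernels. The same paper reconstructs each distribution linearly from others in order to embed them. We use such reconstructions to estimate curved kernels.

## 3 Formal Problem Setting

### 3.1 Sample sets

We observe $T\ge2$ independent sets. The $i$th consists of $m$ i.i.d. points from a density $p_i$ on $[0,1]^d$. Fix $L>1$ and $0<s\le d/4$; for larger $s$, two sets already give the parametric rate [3].

Put $\ell=\lceil s\rceil-1$. Let $\|f\|_{C^s}$ be the largest of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. We assume that every $p_i$ lies in
$$\mathcal H=\Big\{p:\ \int p=1,\quad p\ge 1/L,\quad \|p\|_{C^s}\le L\Big\}.$$
The spectral tail of the collection is
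$$\tau_r=\min_{\dim V\le r}\frac1T\sum_i \operatorname{dist}_{L_2}^2(p_i,V).$$
It equals the sum of all but the $r$ largest eigenvalues of the matrix $(T^{-1}\int p_ip_k)_{i,k}$.

### 3.2 Distribution kernels

We consider
$$K(p,q)=\Phi(F(p,q)),\qquad F(p,q)=\int\phi(p(x),q(x))\,dx. \tag{1}$$
Here $\phi$ is smooth on $(0,\infty)^2$, and $\Phi$ is $C^1$ near the compact interval $F(\mathcal H\times\mathcal H)$. Estimates of $F$ are always clipped to this interval before $\Phi$ is applied.

- $K$ is **flat** if $\phi(u,v)=uv$ and $\Phi'(1)\ne0$.
- $K$ is **curved** if $\partial_u^2\phi(1,1)\ne0$ and $\Phi'$ has no zero in a punctured neighborhood of $\phi(1,1)$.

The linear and polynomial kernels of [1] are flat. Its Gaussian kernels, built on the $L_2$, Hellinger, Rényi and Kullback–Leibler divergences, are curved.

### 3.3 Gram matrix estimation

The target is $G_{ik}=K(p_i,p_k)$, and the loss is
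$$\mathcal L(\widehat G)=\frac1{T^2}\sum_{i,k}|\widehat G_{ik}-G_{ik}|.$$
This loss controls kernel machines directly. On the box $0\le\alpha_i\le B/T$, replacing $G$ by $\widehat G$ changes the SVM dual objective by at most $B^2\mathcal L/2$. If $G$ is PSD, replacing $\widehat G$ by the nearest PSD matrix in this loss at most doubles the error. An estimator is *entrywise* if $\widehat G_{ik}$ depends only on sets $i$ and $k$.

Throughout,
$$\kappa=\frac{2s}{4s+d},\qquad \pi_r=\Big(\frac{r^2}{Tm^2}\Big)^{\kappa},\qquad \Lambda=\log(eTm).$$
Constants $c,C$ depend only on $s,d,L,\phi,\Phi$, and on $a,A$ where these appear. We write $x\lesssim y$ for $x\le C\Lambda^Cy$, and $x\asymp y$ for equality up to constant factors. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 4 Methods

Let $n_0=\lceil4d/s\rceil$. Split each set into $n_0+5$ *layers* of $\mu=\lfloor m/(n_0+5)\rfloor$ points, and let $\hat p_i^{(n)}$ be the empirical measure of layer $n$ of set $i$. We may assume $\mu\ge1$, since the upper bounds are trivial for bounded $m$.

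Divide $[0,1]^d$ into $S_j=2^{jd}$ dyadic cubes. Let $P_j$ be the $L_2$ projection onto functions that are polynomials of degree at most $\ell$ on each cube. Its range has an orthonormal basis with a fixed number of functions per cube, each bounded by $C\sqrt{S_j}$. Thus $P_j$ also acts on finite measures, and
$$\|P_jf\|_\infty\le C\|f\|_\infty,\qquad \|f-P_jf\|_\infty\le C\|f\|_{C^s}S_j^{-s/d}. \tag{2}$$
Let $\widehat\Gamma_j$ be the symmetrization of the matrix with entries $\langle P_j\hat p_i^{(1)},P_j\hat p_k^{(2)}\rangle$, and put $\widehat\Gamma_{-1}=0$.

### 4.1 Positive Semi-definite Projection by Scale

Write $Y_+$ for the Frobenius projection of $Y$ onto the PSD cone. For flat kernels we estimate the matrix $(\int p_ip_k)$ by
$$\widehat\Gamma=\sum_{j:\,S_j\le Tm^2}\big(\widehat\Gamma_j-\widehat\Gamma_{j-1}-\eta_jI\big)_+,\qquad \eta_j=C_0\Lambda^2\,\frac{T+\sqrt{TS_j}}{m}, \tag{3}$$
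where $C_0$ is a large constant.

### 4.2 Linear Reconstruction

For general kernels, we first approximate each density by a linear combination of all of them. Put
$$r_*=\Big\lfloor\min\big\{T^{1/2},\ m^{1/4},\ (Tm^2)^{\kappa/(2+2\kappa)}\big\}\Big\rfloor .$$
The candidate ranks are $r_*$ and the powers of two below it. Rank $r$ has *price* $\pi=\pi_r$. One further candidate, *no pooling*, has price $\pi=m^{-2\kappa}$.

For each candidate, let $J$ be the largest level with $S_J\le\pi^{-d/(2s)}$. Put $S=S_J$ and $\epsilon=S^{-s/d}$, so that $\epsilon^2\asymp\pi$. Let $\Pi$ project $\mathbb R^T$ onto the $r$ leading eigenvectors of $\widehat\Gamma_J$, with $\Pi=I$ for no pooling. We select the candidate minimizing $\widehat W/T+\pi$, where
$$\widehat W=\sum_{i,k}(I-\Pi)_{ik}\,\langle P_J\hat p_i^{(3)},P_J\hat p_k^{(4)}\rangle .$$

Next we assign weights $w_i\in\mathbb R^T$. For no pooling, $w_i$ is the $i$th unit vector. Otherwise, start with $N=\{1,\dots,T\}$ and repeat the following until $N$ is empty.

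- Let $\Pi_N$ project $\mathbb R^N$ onto the restrictions to $N$ of the vectors in the range of $\Pi$.
- For each $i\in N$ with $(\Pi_N)_{ii}\le2r/|N|$, let $w_i$ be row $i$ of $\Pi_N$, padded with zeros. Remove these indices from $N$.

The *reconstruction* of $p_i$ is $\bar p_i=P_J\sum_lw_{il}p_l$. It is unknown and need not be a density, but all the sets can be used to estimate it.

### 4.3 Kernel Estimation

Fix $i,k$, and put $M=\mu/\max\{\|w_i\|_2^2,\|w_k\|_2^2\}\in[\mu,\infty]$. If $\mu M<S/\epsilon^2$, we return any value in the range of $F$. Otherwise we proceed in three steps.

*Linearization.* Modify $\phi$ outside $[1/L,L]^2$ so that it is smooth and compactly supported on $\mathbb R^2$. Put $\chi_1=\partial_u\phi$, $\chi_2=\partial_v\phi$ and $\chi_0=\phi-u\chi_1-v\chi_2$. We replace $F(p_i,p_k)$ by
$$\int\big[\chi_0(\bar p_i,\bar p_k)+\chi_1(\bar p_i,\bar p_k)\,p_i+\chi_2(\bar p_i,\bar p_k)\,p_k\big]. \tag{4}$$

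*Taylor expansion.* Let $j_0\le J$ be the largest level with $S_{j_0}\le\sqrt{S/\epsilon}$. Define the pilot estimate $\tilde p_i=P_{j_0}\sum_lw_{il}\hat p_l^{(5)}$ and its error $u_i=\bar p_i-\tilde p_i$, and likewise for $k$. Replace $\chi_0,\chi_1,\chi_2$ by their Taylor polynomials of degree $n_0-1$ about $(\tilde p_i,\tilde p_k)$. This leaves boundedly many integrals
$$\int h\,f_0f_1\cdots f_n,\qquad n<n_0,$$
where $h$ is known and bounded, $f_0\in\{1,p_i,p_k\}$, and $f_1,\dots,f_n\in\{u_i,u_k\}$.

*Truncation.* Decompose each factor using the orthogonal projections
$$\Delta_{j_0}=P_{j_0},\qquad \Delta_j=P_j-P_{j-1}\quad(j_0<j\le J),\qquad \Delta_{J+1}=I-P_J .$$
Only $f_0$ can have a component at level $J+1$. For a term $\int h\prod_l\Delta_{j_l}f_l$, sort the numbers $S_{j_l}$ as $S_{(1)}\ge S_{(2)}\ge\cdots$. Keep the term if and only if
$$\prod_{l\ge2}\max\{1,S_{(l)}/M\}\le\max\{1,S/M\}. \tag{5}$$
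In each kept term, replace the unknown densities occurring in $f_l$ by their empirical measures from layer $6+l$. The sum of the results is $\widehat F_{ik}$.

### 4.4 Algorithm Summary

1. Compute the matrices $\widehat\Gamma_j$.
2. For a flat kernel, apply $\Phi$ to the clipped entries of (3).
3. For any other kernel, select a candidate, form the weights, and apply $\Phi$ to each clipped $\widehat F_{ik}$.

For fixed $s$ and $d$, this takes polynomially many eigendecompositions and integrals of explicit piecewise smooth functions.

## 5 Convergence Rates

The proofs are in the Appendix.

**Theorem 1 (Flat kernels).** *For every flat kernel and all $p_1,\dots,p_T\in\mathcal H$, the estimator of Section 4.1 satisfies*
$$\mathbb E\,\mathcal L(\widehat G)\le\mathbb E\,T^{-1}\|\widehat G-G\|_F\lesssim m^{-1/2}+(Tm^2)^{-\kappa}.$$

**Theorem 2 (Oracle inequality).** *For every kernel (1) and all $p_1,\dots,p_T\in\mathcal H$, the estimator of Sections 4.2–4.3 satisfies*
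$$\mathbb E\,\mathcal L(\widehat G)\lesssim m^{-1/2}+\min\Big\{m^{-2\kappa},\ \min_{1\le r\le r_*}(\tau_r+\pi_r)\Big\}.$$

**Theorem 3 (Lower bounds).** *The worst-case expected loss of every estimator is at least:*

*(a) $c(m^{-1/2}+\pi_1)$ for a flat kernel, over $\mathcal H^T$;*

*(b) $c(m^{-1/2}+\pi_r)$ for a curved kernel, over collections in $\mathcal H^T$ spanning at most $r+2$ dimensions, for each integer $1\le r\le\min\{T^{1/2},m^{1/4}\}$;*

*(c) $c\,m^{-2\kappa}$ for a curved kernel, over $\mathcal H^T$.*

*For flat and curved kernels alike, every entrywise estimator has worst-case expected loss at least $c\,m^{-2\kappa}$, even over collections with only two distinct densities.*

**Theorem 4 (Polynomial spectral decay).** *Fix $a\ge1$ and $A>0$. For a curved kernel, the minimax expected loss over collections in $\mathcal H^T$ with $\tau_r\le Ar^{-2a}$ for all $r\ge1$ is, up to logarithmic factors,*
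$$m^{-1/2}+\min\Big\{m^{-4s/(4s+d)},\ (Tm^2)^{-2/(4+d/s+2/a)}\Big\}.$$
*The estimator of Theorem 2 attains this rate without knowing $a$ or $A$.*

For example, Lipschitz densities in eight dimensions have entrywise rate $m^{-1/3}$. With $T=m$ sets, Theorem 1 gives $m^{-1/2}$ up to logarithms, however the densities are related.

The flat class includes $\exp(\sigma^{-2}\int pq)$, which is universal on $\mathcal H$ [16]. The Gaussian $L_2$ kernel differs from it only by the factors $\exp(-\|p\|_2^2/2\sigma^2)$ in each argument. These factors alone account for the slower rate in Theorem 3(c).

If the densities come from an unknown analytic family with a fixed number of parameters, polynomial approximation gives $\tau_r\le1/m$ for some $r\lesssim1$. Theorem 2 then gives every curved kernel the rate of Theorem 1.

## 6 Discussion and Conclusion

We have shown that the two-sample lower bound need not govern the Gram matrix of a kernel machine on distributions. For flat kernels, positive semi-definiteness is enough to overcome it. For curved kernels, the gain is determined by the spectrum of the collection.

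The guarantees concern average error. The largest entry error cannot be improved in general, since one may place the hard instance for $T=2$ in two sets and make all others uniform. Our estimators use $s$ and $L$, the constants and logarithmic powers grow with $d$, and we have not evaluated them numerically. For $a<1$, Theorem 2 still applies, but we have not determined the minimax rate.

## Appendix

### Sampling Noise

Fix a level $j$ with $S=S_j\le Tm^2$. Let $b(x)$ be the vector of basis functions, so $\|b(x)\|_2\le C\sqrt S$. Let $\Theta$ and $Z^{(n)}$ be the matrices whose $i$th rows are the coefficients of $P_jp_i$ and $P_j(\hat p_i^{(n)}-p_i)$. The rows of $Z^{(n)}$ are independent and centered, with covariance at most $(L/\mu)I$.

We use the matrix Bernstein inequality [17]. If $Y$ is a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, and $v=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$, then
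$$\mathbb P(\|Y\|\ge t)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Lemma 5.** *Let $Q$ be a fixed orthogonal projection of rank at most $T$. If $C_0$ is large, then with probability at least $1-(Tm)^{-2}$,*
$$\|Z^{(1)}Z^{(2)\top}\|\le\eta_j/2,\qquad \|(Z^{(1)}+Z^{(2)})Q\|^2\le\eta_j.$$

*Proof.* For a fixed matrix $B$, write $Z^{(n)}B$ as a sum over sample points. Bernstein's inequality gives, with failure probability at most $(Tm)^{-10}$,
$$\|Z^{(n)}B\|\le C\sqrt{\frac{\Lambda(\|B\|_F^2+T\|B\|^2)}{m}}+\frac{C\Lambda}m\sup_x\|B^\top b(x)\|_2. \tag{6}$$
For a projection $B$ of rank at most $CT$, this is at most $C\Lambda(\sqrt{T/m}+\sqrt S/m)$. Since $S/m^2\le\sqrt{TS}/m$, the second claim follows.

Apply the same bound to the coordinate projection of each cube. Together with the case $B=I$, it gives
$$\sup_x\|Z^{(2)}b(x)\|_2\le C\Lambda\Big(\sqrt{\frac{TS}m}+\frac Sm\Big),\qquad \|Z^{(2)}\|\le C\Lambda\sqrt{\frac{T+S}m}.$$
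Now condition on layer 2 and apply (6) to $Z^{(1)}$ with $B=Z^{(2)\top}$, using $\|B\|_F^2\le T\|B\|^2$. This proves the first claim. ∎

### Proof of Theorem 1

Put $P_{-1}=0$, and let $H_j$ be the Gram matrix of the functions $(P_j-P_{j-1})p_i$. Then $(\int p_ip_k)=\sum_jH_j$ and $\operatorname{tr}H_j\le CTS_j^{-2s/d}$. The levels omitted from (3) contribute at most $C(Tm^2)^{-2s/d}\le C\pi_1$ to each entry.

Write
$$\widehat\Gamma_j-\widehat\Gamma_{j-1}=H_j+N_j+E_j,$$
where $N_j$ is linear and $E_j$ is bilinear in the noise. The covariance bound gives $\mathbb E\|N_j\|_F^2\le CT\operatorname{tr}H_j/m$. By Lemma 5, $\|E_j\|\le\eta_j$ at all levels outside an event of probability $C/m$. Because of clipping, that event costs at most $C/m$.

Projection onto the PSD cone is 1-Lipschitz. Hence removing $N_j$ changes the normalized error at level $j$ by at most $Cm^{-1/2}$ in expectation. It remains to study $\widetilde H=(H_j+E_j-\eta_jI)_+$.

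The variational inequality for projections, together with $0\preceq\eta_jI-E_j\preceq2\eta_jI$, gives
$$\|H_j-\widetilde H\|_F^2\le\langle\eta_jI-E_j,\,H_j-\widetilde H\rangle\le2\eta_j\operatorname{tr}H_j .$$
Weyl's inequality also gives $\|\widetilde H\|_F\le\|H_j\|_F\le\operatorname{tr}H_j$. Therefore
$$\frac{\|H_j-\widetilde H\|_F^2}{T^2}\lesssim\frac1m+\min\Big\{\frac{S_j^{1/2-2s/d}}{m\sqrt T},\ S_j^{-4s/d}\Big\}.$$
The first expression in the minimum is nondecreasing in $S_j$, because $s\le d/4$, and the second is decreasing. Both equal $\pi_1^2$ at $S_j=(Tm^2)^{d/(4s+d)}$. Take square roots, sum over the $O(\Lambda)$ levels, and use that $\Phi$ is Lipschitz on the clipping interval. ∎

### Accuracy of the Reconstructions

**Lemma 6.** *Let $e_i=\|\bar p_i-p_i\|_2$. The selected weights satisfy $\|w_i\|_2\le1$ and $\|w_i\|_1\le C\epsilon^{-1/2}$. Moreover,*
$$\mathbb E\Big[\epsilon^2+\frac1T\sum_i\Big(e_i^2+\frac{S\|w_i\|_2^2}{m^2\epsilon^2}\Big)\Big]\lesssim m^{-1/2}+\min\Big\{m^{-2\kappa},\ \min_{r\le r_*}(\tau_r+\pi_r)\Big\}.$$

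*Proof.* **One candidate.** Fix a candidate rank $r$, work at its level $J$, and put $W=\|(I-\Pi)\Theta\|_F^2$. Let $\Pi^*$ minimize this expression over projections of rank $r$. Its value $W^*$ is at most $T\tau_r$. By the choice of $\Pi$,
$$W-W^*\le\langle\Pi-\Pi^*,\widehat\Gamma_J-\Theta\Theta^\top\rangle\le\langle R,Z^{(1)}+Z^{(2)}\rangle+2r\|Z^{(1)}Z^{(2)\top}\|,$$
where $R=(\Pi-\Pi^*)\Theta$.

The matrix $R$ has rank at most $2r$ and satisfies $\|R\|_F\le\sqrt W+\sqrt{W^*}$. Its rows lie in the row space of $\Theta$. Apply Lemma 5 with $Q$ the projection onto that space. The first term on the right is then at most
$$\sqrt{2r\eta_J}\,\big(\sqrt W+\sqrt{W^*}\big)\le\tfrac12(W+W^*)+2r\eta_J .$$
Hence $W\le3T\tau_r+6r\eta_J$. We always have $W\le CT$, and our choice of $S$ gives
$$r\sqrt{S/T}\,/m\le\pi_r. \tag{7}$$
Since $r\le m^{1/4}$, it follows that $\mathbb EW/T\lesssim\tau_r+\pi_r+m^{-1/2}$. For no pooling, $W=0$.

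**Selection.** Given layers 1 and 2, the statistic $\widehat W$ has mean $W$ and variance at most $C(W/m+TS/m^2)$. Put $\zeta=(|\widehat W-W|-W/2)_+$. Using $(|x|-y)_+\le x^2/(4y)$ with $y=W/2+\sqrt{TS}/m$, we get
$$\mathbb E\zeta\le C\big(1+\sqrt{TS}\big)/m.$$
By (7), $\mathbb E\zeta/T\le C(1/m+\pi_r/r)\le C(1/m+\pi_1)$, and $\pi_1$ is at most every price.

For the selected candidate, $W/T+\pi$ is at most three times its minimum over candidates, plus $4\sum\zeta/T$. There are $O(\Lambda)$ candidates, and each $r\le r_*$ has a candidate in $[r,2r]$. So the selected $W/T+\pi$ has expectation bounded as in the lemma.

**Weights.** Suppose rank $r$ is selected. Since $\operatorname{tr}\Pi_N\le r$, each round removes at least half of $N$, so there are $O(\Lambda)$ rounds. For an index removed in a given round,
$$\|w_i\|_2^2=(\Pi_N)_{ii}\le1,\qquad \|w_i\|_1\le\sqrt{|N|}\,\|w_i\|_2\le\sqrt{2r}.$$
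The definition of $r_*$ gives $r^2\pi_r\le1$, so $\sqrt{2r}\le C\epsilon^{-1/2}$.

Each round contributes at most $r$ to $\sum_i\|w_i\|_2^2$. It contributes at most $W$ to $\sum_i\|P_Jp_i-\bar p_i\|_2^2$, because the columns of $\Pi\Theta$, restricted to $N$, lie in the range of $\Pi_N$. By (2) and (7),
$$\frac1T\sum_ie_i^2\lesssim\frac WT+\epsilon^2,\qquad \frac1T\sum_i\frac{S\|w_i\|_2^2}{m^2\epsilon^2}\lesssim\frac{rS}{Tm^2\epsilon^2}\le C\pi_r .$$
For no pooling, $e_i\le C\epsilon$ and $S/m^2\le\pi^2$, so both averages are at most $C\pi$. ∎

### Proof of Theorem 2

Condition on layers 1–4, and put $e=\max\{e_i,e_k\}$. We show that the clipped estimate satisfies
$$\mathbb E|\widehat F_{ik}-F(p_i,p_k)|\lesssim\mu^{-1/2}+\epsilon^2+e^2+\frac{S}{\mu M\epsilon^2}. \tag{8}$$
Averaging over $i,k$ and applying Lemma 6 then proves the theorem.

If $\mu M<S/\epsilon^2$, then (8) is trivial. Otherwise,
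$$M\ge\sqrt{\mu M}\ge\sqrt S/\epsilon\ge S_{j_0}. \tag{9}$$
We repeatedly use the bound
$$\operatorname{Var}\Big(\int g\;d\sum_lw_{il}\hat p_l^{(n)}\Big)\le\frac{L\|g\|_2^2}M. \tag{10}$$
The same bound holds for $\hat p_i^{(n)}$ with $\mu$ in place of $M$.

**Approximation error.** The modified $\phi$ has bounded second derivatives, so (4) differs from $F(p_i,p_k)$ by at most $Ce^2$. By (2) and Lemma 6,
$$\|\bar p_i-P_{j_0}\bar p_i\|_\infty\le C\epsilon^{-1/2}S_{j_0}^{-s/d}\le C\epsilon^{s/(2d)}.$$
Each coefficient of $\tilde p_i-P_{j_0}\bar p_i$ has variance at most $L/M$. It is a sum of independent centered terms bounded by $C\sqrt{S_{j_0}/(\mu M)}$. Bernstein's inequality and (9) give, with probability at least $1-\epsilon^2$,
$$\|\tilde p_i-P_{j_0}\bar p_i\|_\infty\le C\log(2S)\Big(\sqrt{\frac{S_{j_0}}M}+\frac{S_{j_0}}{\sqrt{\mu M}}\Big)\le C\epsilon^{1/4}\log(2S).$$
The same holds for $k$, and the exceptional event costs $C\epsilon^2$.

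From now on, fix pilots outside that event. Then $\|u_i\|_\infty,\|u_k\|_\infty\le C\epsilon^{s/(2d)}$. The Taylor remainder is therefore at most $C\epsilon^{n_0s/(2d)}\le C\epsilon^2$. By (2), every factor $\Delta_jf_l$ is bounded by $C$. There are at most $C\Lambda^{n_0}$ terms, so it suffices to bound each one.

**Discarded terms.** Suppose that (5) fails, and let $t$ be the number of $l\ge2$ with $S_{(l)}>M$. Since $S_{(2)}\le S$, we must have $t\ge2$ and
$$S_{(2)}\cdots S_{(t+1)}>SM^{t-1}\ge SM.$$
By (9), the first $t+1$ factors in the sorted order have levels above $j_0$. At those levels the pilot has no component, so
$$\Delta_ju_i=\Delta_jp_i+\Delta_j(\bar p_i-p_i).$$
Call these the smooth part and the defect. The smooth part is bounded by $CS_j^{-s/d}$. The defect has $L_2$ norm at most $e$. It is also bounded by $C$, since $\Delta_ju_i$ is. The factor $f_0$ has only a smooth part.

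Expand the product of these $t+1$ factors.

- A product with at least two defects contributes at most $Ce^2$, by Cauchy–Schwarz.
- A product with one defect contributes at most $Ce\,(S_{(2)}\cdots S_{(t+1)})^{-s/d}\le Ce\epsilon$.
- The product with no defect contributes at most $C(SM^2)^{-s/d}\le C\epsilon^2$, by (9).

Thus a discarded term is at most $C(\epsilon^2+e^2)$ in absolute value.

**Kept terms.** The factors use independent layers, so each kept term is estimated without bias. Write each estimated factor as its mean plus noise, and expand. Consider the summand in which a nonempty set $U$ of factors is replaced by noise. Let $v$ be the first member of $U$ in the sorted order, and put $M_0=\mu$ and $M_l=M$ for $l\ge1$.

Given the other layers, this summand is a centered linear statistic of the layer used for $v$. As $\Delta_{j_v}$ is an orthogonal projection, (10) bounds its conditional variance by $C/M_v$ times the squared $L_2$ norm of the product of the other factors.

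Those factors are independent. Their pointwise second moments are at most $C$ for $l\notin U$. For $l\in U\setminus\{v\}$ they are at most $CS_{j_l}/M_l$, by (10); no such factor has level $J+1$, since that level is sorted first. The summand therefore has second moment at most
$$\frac C{M_v}\prod_{l\in U\setminus\{v\}}\frac{S_{j_l}}{M_l}\le\frac C\mu\prod_{l\ge2}\max\Big\{1,\frac{S_{(l)}}M\Big\}\le C\Big(\frac1\mu+\frac S{\mu M}\Big).$$
Finally, $\sqrt{S/(\mu M)}\le\epsilon^2+S/(\mu M\epsilon^2)$. This proves (8). ∎

### Indistinguishable Collections

Split the cube into two halves $\Omega_0$ and $\Omega_1$. Consider $n$ sets, with base densities $b_i$ equal to 1 on $\Omega_1$. Suppose that
$$1\le r\le\min\{n^{1/2},m^{1/4}\},\qquad \pi:=\big(r^2/(nm^2)\big)^\kappa\ge m^{-1/2}.$$
For a small constant $\beta>0$, put $S=\lceil\pi^{-d/(2s)}\rceil$ and $\epsilon^2=\beta S^{-2s/d}\asymp\beta\pi$.

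Place rescaled copies $\psi_1,\dots,\psi_S$ of a smooth mean-zero bump in disjoint cubes of side $\asymp S^{-1/d}$ in $\Omega_1$, normalized so that $\|\psi_l\|_2^2=\epsilon^2/S$. Every signed sum of them has $C^s$ norm at most $C\sqrt\beta$.

Draw independently and uniformly a matrix $U\in\{\pm1\}^{n\times r}$, signs $\omega_l$, and colors $z_l\in\{1,\dots,r\}$. For $\xi\in\{0,1\}^n$, set
$$p_i=b_i+g_i,\qquad g_i=\xi_i\sum_{l=1}^S\omega_lU_{i,z_l}\psi_l. \tag{11}$$
The $g_i$ span at most $r$ dimensions, and $\|g_i\|_2^2=\xi_i\epsilon^2$. Let $\mathbb P_\xi$ be the law of the data, averaged over $U,\omega,z$.

**Lemma 7.** *For small $\beta$ and every $\xi$, we have $\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le C\beta^2r^2$.*

*Proof.* Put $\gamma=nm^2\epsilon^4/(Sr^2)\le\beta^2$. Our assumptions give
$$\frac{nm\epsilon^2}S=\frac{\gamma r^2}{m\epsilon^2}\le\frac{C\beta r^2}{m\pi}\le1.$$
Let $\mathcal R_U$ be the likelihood ratio with respect to $\mathbb P_0$, given $U$ and averaged over $\omega,z$. Primes denote independent copies. Jensen's inequality gives
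$$\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le\mathbb E_U\log\mathbb E_{U'}\mathbb E_0[\mathcal R_U\mathcal R_{U'}].$$
Before averaging over signs and colors, the innermost expectation is
$$\prod_i\Big(1+\int g_ig_i'\Big)^m\le\exp\Big(m\sum_i\int g_ig_i'\Big).$$
Put $B=U^\top\operatorname{diag}(\xi)U'$, so $|B_{zz'}|\le n$. Averaging, and using $\cosh x\le1+x^2$ for $|x|\le1$, we obtain
$$\mathbb E_0[\mathcal R_U\mathcal R_{U'}]\le\Big(\frac1{r^2}\sum_{z,z'}\cosh\frac{m\epsilon^2B_{zz'}}S\Big)^S\le\exp\big(\gamma\|B\|_F^2/n\big).$$

For an absolute constant $C_1$, we have $\|U\|^2\le C_1n$ with probability at least $1-2e^{-n}$ [18, Theorem 4.4.5]. Fix such a $U$. Let $y$ be a column of $U'$, and let $\mathsf g$ be a standard Gaussian vector in $\mathbb R^r$. Then
$$\mathbb E_ye^{\gamma\|U^\top\operatorname{diag}(\xi)y\|_2^2/n}=\mathbb E_{\mathsf g}\mathbb E_ye^{\sqrt{2\gamma/n}\;y^\top\operatorname{diag}(\xi)U\mathsf g}\le\mathbb E_{\mathsf g}e^{\gamma\|U\mathsf g\|_2^2/n}\le e^{2C_1\gamma r},$$
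provided $C_1\gamma\le1/4$. The $r$ columns are independent, so these $U$ contribute at most $2C_1\gamma r^2$ to the divergence. For the remaining $U$, the bound $\|B\|_F^2\le n^2r^2$ gives a contribution of at most $2e^{-n}\gamma nr^2\le\gamma r^2$. ∎

### Proof of Theorems 3 and 4

Call the first $\lfloor T/2\rfloor$ sets *probes* and the others *references*. Give each probe an independent fair bit $\xi_i$.

Suppose the mutual information between a bit and the data averages at most $1/8$ over the probes. By Pinsker's and Jensen's inequalities, any guesses of the bits then have average error probability at least $1/4$. Suppose also that, for each probe $i$ and reference $k$, the possible values of $G_{ik}$ under $\xi_i=0$ are at distance at least $\delta$ from those under $\xi_i=1$. Rounding $\widehat G_{ik}$ gives a guess, so $\mathbb E\mathcal L\ge c\delta$. We use this reduction throughout.

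Fix a nonzero smooth mean-zero function $\psi_0$ supported inside $\Omega_0$, and put $p_0=1+t_0\psi_0$ for a small constant $t_0>0$. All densities below lie in $\mathcal H$ once the constants are small.

**The parametric term.** Give probe $i$ the density $p_0+c\,\xi_i\psi_0/\sqrt m$. Each bit has mutual information at most $Cc^2$ with the data.

For a flat kernel, give the references density $p_0$. Then $\delta\asymp m^{-1/2}$.

For a curved kernel, make the references uniform. The function $t\mapsto F(1+t\psi_0,1)$ has zero first derivative and nonzero second derivative at 0. So for small $t_0$, its derivative at $t_0$ is nonzero and $\Phi'(F(p_0,1))\ne0$. Again $\delta\asymp m^{-1/2}$.

**Parts (a) and (b).** We may assume $\pi_r\ge m^{-1/2}$, with $r=1$ in (a). Use (11) with $n=T$. The probe bits are independent, so Lemma 7 bounds the sum of their mutual informations with the data by
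$$\mathbb E_\xi\,\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)\le C\beta^2r^2\le C\beta^2T.$$
The reduction therefore applies for small $\beta$.

For (a), take every $b_i=1$, and set $\xi_k=1$ on the references. Then $\int p_ip_k=1\pm\xi_i\epsilon^2$, so $\delta\asymp\pi_1$.

For (b), take $b_i=p_0$ on the probes, and $b_k=1$, $\xi_k=0$ on the references. Since $\int g_i=0$ and $\|g_i\|_\infty$ is small,
$$F(p_i,1)-F(p_0,1)=\int_{\Omega_1}\big[\phi(1+g_i,1)-\phi(1,1)\big]$$
has absolute value $\asymp\xi_i\epsilon^2$. As $\Phi'(F(p_0,1))\ne0$, we get $\delta\asymp\pi_r$. The collection spans at most $r+2$ dimensions.

**Part (c).** Use the construction of (b), but perturb each probe independently by (11) with $n=r=1$. Then $\pi=m^{-2\kappa}\ge m^{-1/2}$, and each bit has mutual information at most $C\beta^2$ with the data. Hence $\delta\asymp m^{-2\kappa}$.

**Entrywise estimators.** Draw the two densities from the construction for $T=2$ and $r=1$. Give the first to all probes and the second to all references. Each probe–reference entry then faces the problem for $T=2$, whose Bayes risk is at least $c\,m^{-2\kappa}$. This completes Theorem 3.

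**Theorem 4.** Let $r_a=(Tm^2)^{\kappa/(2a+2\kappa)}$, the real solution of $r^{-2a}=\pi_r$. Since $\pi_{\sqrt T}=m^{-2\kappa}$, the claimed rate is $m^{-1/2}+\rho$, where $\rho=\pi_{\min\{r_a,\sqrt T\}}$.

For the upper bound, if $r_a>\sqrt T$ we use the term $m^{-2\kappa}$ in Theorem 2. Otherwise take $r=\lfloor\min\{r_a,m^{1/4}\}\rfloor$. Because $a\ge1$, we have $r\le r_*$ and $\tau_r+\pi_r\le C(\rho+m^{-1/2})$.

For the lower bound, the parametric construction has $\tau_2=0$, and $\tau_1\le A$ when its constants are small. So it lies in the class.

Now take $r=\lfloor\min\{r_a,\sqrt T\}\rfloor$, so that $\pi_r\asymp\rho$ and $\pi_r\le r^{-2a}$. If $\pi_r<m^{-1/2}$, the parametric bound suffices. Otherwise $r\le m^{1/4}$, and the construction of (b) applies. It satisfies
$$\tau_1\le t_0^2\|\psi_0\|_2^2+\epsilon^2,\qquad \tau_l\le\epsilon^2\le\beta r^{-2a}\quad(2\le l\le r+1),\qquad \tau_{r+2}=0.$$
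It therefore lies in the class for small $t_0$ and $\beta$, and it gives the lower bound $c\rho$. ∎
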